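\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of the limitations of refinement\\ for weak to strong generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strong model can learn from a weak teacher by training on the teacher's labels, or by first refining them. Somerstep et al.\ (2025) argue that under latent concept shift both methods are inconsistent, whereas a deconvolution procedure is consistent. We give a short proof of their theorem. The negative results follow from one observation: the target does not depend on the source prior, but each method can be exact for at most one source prior. The positive result follows by comparing mixture coefficients at a fixed query, with no need to identify the gating parameters or to assume that maximum likelihood converges. The original theorem is informal, and we show by example that two qualifications are needed to make it precise.
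\end{abstract}

\section{Introduction}

A language model that outperforms its supervisors must be aligned with feedback that is worse than its own output. Weak to strong generalization \citep{burns} studies this problem with a small model in the role of the supervisor. In \emph{weak training}, the strong model is fitted to the weak labels. In \emph{label refinement} \citep{som24,yang}, it reads the weak labels, writes new ones, and is fitted to those.

\citet{som25} compare these methods in a transfer learning model. Labels come from a mixture of experts indexed by a latent concept, and alignment changes the prior on that concept. The learner sees strong labels only under the old (source) prior, and has only weak labels under the new (target) prior. After \citet{wu}, they ask for two things: some estimator that uses both samples should converge to the target, and no estimator that uses just one should. We prove their main theorem in the following form. The propositions named in it give the exact hypotheses.

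\begin{theorem}\label{thm:main}
In the latent concept shift model, no estimator based on only one of the two samples is consistent throughout the model (Proposition \ref{prop:both}). Moreover:
\begin{enumerate}
\item With the other parameters fixed, weak training is inconsistent for all source priors but at most one. So is label refinement (Propositions \ref{prop:wt} and \ref{prop:re}).
\item The deconvolution procedure of Algorithm \ref{alg} is consistent (Propositions \ref{prop:id} and \ref{prop:cons}).
\end{enumerate}
\end{theorem}

There are two simplifications. First, we vary the source prior instead of evaluating the bias of each method. For refinement, one inequality then covers both refinement schemes and every target prior. The original argument goes through separate examples, each with a target concentrated on one concept. Second, we identify only the target. The original argument identifies, in turn, the number of concepts, the prior, the gating parameters and the experts, and adds an argument about cycles for hidden Markov models. But the weak target data already carry the correct mixture weights, so it is enough to replace each weak expert by its strong counterpart. A compactness argument then gives consistency, which \citet{som25} obtain by assuming a convergence rate for maximum likelihood. Under that assumption we also recover their rates (Proposition \ref{prop:rate}).

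Our formal statement contains two qualifications. One source prior may be exceptional, and the experts must be linearly independent at a fixed query, not merely as functions of the query and label together. Appendix \ref{app:ex} shows that the theorem is false without either one.

\subsection{Related work}

\paragraph{Transfer learning:}
Averaging a source posterior over target data, as refinement does, is one step of the prior adjustment algorithm of \citet{saerens}. \citet{tasche} and \citet{garg} study when estimators of a shifted prior are consistent. \citet{alab} identify a target predictor from proxies when the shifted variable is latent.

\paragraph{Weak to strong generalization:}
The model, the theorem, the mixture form of the refined labels, and the idea of matching concepts through their weak experts are due to \citet{som25}. Theirs is the only earlier proof that we know. It builds on \citet{som24}, who compute the bias of weak training for linear experts. The view of weak training as an $L^2$ projection appears in \citet{charikar}.

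\paragraph{Identification and estimation:}
Our tools are classical. The injectivity in Proposition \ref{prop:re} is the uniqueness half of the inversion of logit market shares \citep{berry,bgh}, applied here to refinement. Identifying mixtures by linear independence goes back to \citet{ys}, and the passage to products to \citet{teicher}; see \citet{nguyen} for mixtures of experts. Algorithm \ref{alg} is a minimum distance estimator \citep{wolf} with indicator moments as in \citet{dl}. For the role of $\sigma$-compactness in consistent estimation, see \citet{lecam}. We prove what we need from these works.

\section{Set up: the latent concept model}

Let $X$ be a query, $Y$ a strong label and $Y'$ a weak label, all with values in standard Borel spaces. We are given gating densities $g(x|\eta)>0$, $\eta\in H$, and expert densities $\varphi(y;x,t)$, $t\in\Theta$, where $H$ and $\Theta$ are subsets of Euclidean spaces. An \emph{instance} with $K\ge2$ concepts is a tuple
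\[
\xi=\big(\pi^p,\pi^q,(\eta_k,\theta_k,a_k,b_k)_{k\le K}\big).
\]
The source prior $\pi^p$ has positive entries, and the target prior $\pi^q$ is any probability vector. Concept $k$ has a strong expert $\theta_k$, a weak source expert $a_k$ and a weak target expert $b_k$. (The last two are $\theta_k^{w_p}$ and $\theta_k^{w_q}$ in \citealp{som25}.) Its \emph{gates} are
\[
w_k^p(x)=\frac{\pi_k^p\,g(x|\eta_k)}{\sum_j\pi_j^p\,g(x|\eta_j)},\qquad
w_k^q(x)=\frac{\pi_k^q\,g(x|\eta_k)}{\sum_j\pi_j^q\,g(x|\eta_j)}.
\]

\begin{assumption}[latent concept shift]\label{ass:model}
The learner has $n_P$ independent draws of $(X,Y,Y')$ from the source $P$, and $n_Q$ independent draws of $(X,Y')$ from the target $Q$. The query has the same law $\nu$ in both, and
\begin{align}
p(y,y'|x)&=\textstyle\sum_k w_k^p(x)\,\varphi(y;x,\theta_k)\,\varphi(y';x,a_k),\label{eq:p}\\
q(y'|x)&=\textstyle\sum_k w_k^q(x)\,\varphi(y';x,b_k),\label{eq:weak}\\
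q(y|x)&=\textstyle\sum_k w_k^q(x)\,\varphi(y;x,\theta_k).\label{eq:target}
\end{align}
\end{assumption}

\paragraph{Goal:} Estimate the \emph{target} \eqref{eq:target}, denoted $q_\xi$, from samples of the \emph{observed laws} \eqref{eq:p} and \eqref{eq:weak}.

\medskip
We compare conditional densities by $d(q,\tilde q)=\iint|q(y|x)-\tilde q(y|x)|\,dy\,d\nu(x)$, and regard them as equal if $d=0$. An estimator $\hat q$ is \emph{consistent} if $d(\hat q,q_\xi)\to0$ in probability as $n=\min(n_P,n_Q)\to\infty$. For real labels, $\mu_t(x)$ is the mean of $\varphi(\cdot;x,t)$ and $m(x)=\E_Q[Y|X=x]$. Norms and inner products of regression functions are those of $L^2(\nu)$.

\begin{example}\label{ex:linear}
In a mixture of linear regressions, the $\eta_k$ coincide, so the gates equal the priors, and expert $t$ is $N(t^\top x,\sigma^2)$. Suppose that $\Theta$ is compact, $\nu$ has a Lebesgue density and finite second moments, the $\theta_k$ are affinely independent, and each $b_k$ is closer to $a_k$ than to any other $a_j$. Then every part of Theorem \ref{thm:main} applies.
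\end{example}

\section{Three strategies for weak to strong generalization}

We first state the two negative results and then describe the consistent procedure. The proofs are in Appendix \ref{app:proofs}.

\subsection{Weak training}

As in \citet{som25}, weak training is studied for regression with constant gates and square-integrable labels. Let $\cF$ be the set of convex combinations of at most $K$ of the functions $\mu_t$. For $\lambda>0$, weak training returns a minimizer $\hat f$ over $\cF$ of
\[
\frac1{n_Q}\sum_{\text{target}}\big(f(x_i)-y_i'\big)^2+\frac{\lambda}{n_P}\sum_{\text{source}}\big(f(x_i)-y_i\big)^2 .
\]
The biases of the two samples, and their weighted average, are
\[
\epsilon_P=\E_P[Y|X]-m,\qquad \epsilon_{Q'}=\E_Q[Y'|X]-m,\qquad r=\frac{\lambda\epsilon_P+\epsilon_{Q'}}{1+\lambda}.
\]
Let $\Pi$ be the orthogonal projection onto the span of the functions $\mu_{\theta_k}-m$.

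\begin{proposition}\label{prop:wt}
Suppose that $\Theta$ is compact, $\mu_t(x)$ is continuous in $t$, and $\sup_t|\mu_t|\in L^2(\nu)$. Put $\gamma=\|r\|-\dist(m+r,\cF)$. Then $\|\hat f-m\|\ge\gamma-o_p(1)$, and $\gamma>0$ unless
\begin{equation}\label{eq:cancel}
\lambda\epsilon_P=-\Pi\epsilon_{Q'}.
\end{equation}
If $m+r\in\cF$, then $\|\hat f-m\|\to\|r\|$ in probability.
\end{proposition}

The right side of \eqref{eq:cancel} involves neither $\pi^p$ nor $\lambda$, while $\epsilon_P=\sum_k\pi_k^p\mu_{\theta_k}-m$. So if the $\mu_{\theta_k}$ are affinely independent, at most one source prior satisfies \eqref{eq:cancel}. If we know only that $\epsilon_P\ne0$, then at most one $\lambda$ satisfies it, and none does when $\langle\epsilon_P,\epsilon_{Q'}\rangle\ge0$.

With $\omega=\lambda/(1+\lambda)$, the limiting squared error in the last claim is
\[
\|r\|^2=\omega^2\|\epsilon_P\|^2+(1-\omega)^2\|\epsilon_{Q'}\|^2+2\omega(1-\omega)\langle\epsilon_P,\epsilon_{Q'}\rangle .
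\]
This is the bound of \citet[Section 3.1]{som25} with two coefficients corrected: there the first is not squared and the factor $2$ is absent.

\subsection{Label refinement}

Refinement shows the source model a query $x$ and a context $V$ of weak target data. The model assigns concept $k$ a likelihood $L_k=L_k(x,V)$, draws a concept from its posterior, and answers with that concept's strong expert. The $L_k$ must not all vanish, so that the posterior is defined. Averaging over $V$, the refined label has density
\begin{equation}\label{eq:re}
q_{\rm re}(y|x)=\sum_kR_k(x;\pi^p)\,\varphi(y;x,\theta_k),\qquad
R_k(x;\pi)=\E\bigg[\frac{\pi_kL_k}{\sum_j\pi_jL_j}\,\bigg|\,X=x\bigg].
\end{equation}
A learner that recovers the law of its training labels converges to $q_{\rm re}$, so refinement is inconsistent whenever $q_{\rm re}\ne q_\xi$. We will use only the fact that neither $L_k$ nor the law of $V$ involves $\pi^p$.

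\begin{example}
To correct one weak label at a time, take $V=Y'$ and $L_k=g(x|\eta_k)\varphi(Y';x,a_k)$. For in-context refinement with a fixed number $M$ of weak examples, take $V=(X_i,Y_i')_{i\le M}$ and $L_k=g(x|\eta_k)\prod_ig(X_i|\eta_k)\varphi(Y_i';X_i,a_k)$. If the model reads the examples as strong labels, replace $a_k$ by $\theta_k$.
\end{example}

\begin{proposition}\label{prop:re}
Fix all parameters except $\pi^p$. Suppose that for each $x$ in a set of positive $\nu$-measure,
\begin{enumerate}
\item the $K$ densities $\varphi(\cdot;x,\theta_k)$ are linearly independent, and
\item with positive probability given $X=x$, all the $L_k$ are positive.
\end{enumerate}
Then $q_{\rm re}=q_\xi$ for at most one source prior. If $\pi_k^q=0$ for some $k$, there is no such prior, and condition 2 is needed only for that $L_k$.
\end{proposition}

The last sentence covers the single-concept targets considered by \citet{som25}.

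\subsection{Deconvolution}

The third strategy unmixes both observed laws, and attaches the fitted target gates to the fitted strong experts. Let $\Xi$ be a set of candidate instances that is the union of nonempty compact sets $\Xi_1\subset\Xi_2\subset\cdots$.

Write $Z$ for an observation: $(X,Y,Y')$ in the source and $(X,Y')$ in the target. For each of the two observation spaces, choose a countable algebra that generates its $\sigma$-field. List the sets of both algebras as $B_1,B_2,\dots$. For $\zeta\in\Xi$ put
\[
h_i(Z,\zeta)=\mathbf 1\{Z\in B_i\}-{\Pr}_\zeta(Z\in B_i\mid X).
\]
Probabilities, expectations $\E$ and sample means $\hat\E$ that involve $B_i$ are taken in the domain to which $B_i$ belongs. The algorithm does not need to know $\nu$.

\begin{algorithm}[ht]
\caption{Deconvolution by minimum distance}\label{alg}
\begin{algorithmic}[1]
\Require Source sample, weak target sample, compact sets $\Xi_1\subset\Xi_2\subset\cdots$
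\State Set $\hat D(\zeta)=\sum_i2^{-i}\,|\hat\E\,h_i(Z,\zeta)|$.
\State Find the least $\ell$ with $\min_{\Xi_\ell}\hat D\le n^{-1/4}$. If there is none, take $\ell=1$.
\State Let $\hat\xi$ minimize $\hat D$ on $\Xi_\ell$.
\State \Return $q_{\hat\xi}(y|x)=\sum_k\hat w_k^q(x)\,\varphi(y;x,\hat\theta_k)$.
\end{algorithmic}
\end{algorithm}

\section{Identification and estimation}

Say that the target is \emph{identified} at $\xi\in\Xi$ if every $\zeta\in\Xi$ with the same observed laws as $\xi$ has $q_\zeta=q_\xi$. Two assumptions suffice for this, and neither concerns $g$.

\begin{assumption}[independent experts]\label{ass:ind}
For each finite $T\subset\Theta$ and $\nu$-almost every $x$, the densities $\varphi(\cdot;x,t)$, $t\in T$, are linearly independent.
\end{assumption}

\begin{assumption}[matching]\label{ass:match}
The margin $\kappa=\min_{j\ne k}\big(\|b_k-a_j\|-\|b_k-a_k\|\big)$ is positive.
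\end{assumption}

\begin{proposition}\label{prop:id}
Let $\Xi$ be the set of instances that satisfy Assumption \ref{ass:match}. Under Assumption \ref{ass:ind}, the target is identified at every $\xi\in\Xi$.
\end{proposition}

Assumption \ref{ass:match} follows from the permutation assumption of \citet{som25}. They state linear independence for functions of $(x,y)$ jointly, but apply it with coefficients that depend on $x$, a step that Assumption \ref{ass:ind} justifies. The joint version does not suffice (Example \ref{ex:joint}).

\begin{example}
Experts $N(\mu_t(x),\sigma^2)$ satisfy Assumption \ref{ass:ind} if $\mu_s\ne\mu_t$ almost everywhere whenever $s\ne t$. Indeed, after division by $e^{-y^2/2\sigma^2}$ their densities are nonzero multiples of distinct exponentials in $y$. This includes Example \ref{ex:linear}.
\end{example}

\begin{example}[hidden Markov models]
\citet{som25} treat the model of \citet{xie} separately, using anchor words and the joint laws of arbitrarily long strings. There the query is drawn from a mixture of hidden Markov models, and $Y$ is its next token. Hence $q(y|x)=q(xy)/q(x)$, where $q(\cdot)$ is the probability of a prefix. So the target queries already identify the target, with no anchor words and no recovery of the transition matrices. When query lengths are unbounded and independent of the tokens, the empirical frequency of $y$ after the prefix $x$ is consistent, by the law of large numbers.

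The same formula shows that this example lies outside Assumption \ref{ass:model}, since $p(x)=q(x)$ would force $p(y|x)=q(y|x)$. It also shows that source data are not needed in this example.
\end{example}

\subsection{Consistency of Algorithm \ref{alg}}

We begin with the need for both samples.

\begin{proposition}\label{prop:both}
Suppose that the strong expert densities of $\xi$ are not all equal. Then some instance has the same source law as $\xi$ and a different target, and some instance has the same weak target law and a different target. Both have the same weak experts as $\xi$. Hence no estimator that uses only one sample is consistent at all three instances.
\end{proposition}

With both samples, identification is enough.

\begin{proposition}\label{prop:cons}
Suppose that $g$ and $\varphi$ are continuous in their parameters. Then Algorithm \ref{alg} is consistent at every $\xi\in\Xi$ at which the target is identified.
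\end{proposition}

Let $H$ and $\Theta$ be $\sigma$-compact, for example open or closed. The set $\Xi$ of Proposition \ref{prop:id} is cut out of a $\sigma$-compact Euclidean set by strict inequalities, so it is $\sigma$-compact too. Propositions \ref{prop:id} and \ref{prop:cons} therefore give part 2 of Theorem \ref{thm:main}. Identification is also necessary for consistency on $\Xi$. So even where Assumption \ref{ass:ind} fails, Algorithm \ref{alg} is consistent on a continuous, $\sigma$-compact model whenever any estimator is.

Finally, we recover the rates for the two-stage procedure of \citet{som25}, which fits the samples separately and then matches concepts. This is not needed for Theorem \ref{thm:main}, and it does not use Assumption \ref{ass:ind}.

\begin{proposition}\label{prop:rate}
Suppose that source estimates $(\hat\eta_k,\hat\theta_k,\hat a_k)_k$ and target estimates $(\hat\pi_k^q,\hat b_k)_k$ are within $\delta<\kappa/4$ of the truth, each list after its own relabelling, and that $\hat\pi^q$ is a probability vector. Then pairing each $\hat b_k$ with the nearest $\hat a_j$ matches the concepts correctly, so every parameter of \eqref{eq:target} is estimated within $\delta$.

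If also $\log g(x|\cdot)$ is Lipschitz uniformly in $x$, and $t\mapsto\mu_t$ is Lipschitz into $L^2(\nu)$, then $\hat m=\sum_k\hat w_k^q\mu_{\hat\theta_k}$ satisfies $\|\hat m-m\|=O(\delta)$.
\end{proposition}

Their hypothesis on maximum likelihood gives $\delta=O((\log n/n)^{\alpha/2})$ with probability $1-O(n^{-C})$. For $\alpha>0$, both errors are thus of order $n^{-\alpha/2}$ up to logarithms.

\section{Conclusion}

Weak training and label refinement both retain a dependence on the source prior, which the target does not have. They can therefore be exact only by coincidence. Deconvolution uses the source to learn which strong expert belongs to each weak expert, and this pairing does not depend on the source prior. Like the procedure of \citet{som25}, ours shows what is statistically possible and is not meant to be run on a language model.

\begin{thebibliography}{99}\small

\bibitem[Alabdulmohsin et al.(2023)]{alab}
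I. Alabdulmohsin et al. Adapting to latent subgroup shifts via concepts and proxies. \emph{AISTATS}, 2023. arXiv:2212.11254.

\bibitem[Berry(1994)]{berry}
S. Berry. Estimating discrete-choice models of product differentiation. \emph{RAND J. Econ.} 25, 1994.

\bibitem[Berry et al.(2013)]{bgh}
S. Berry, A. Gandhi and P. Haile. Connected substitutes and invertibility of demand. \emph{Econometrica} 81, 2013.

\bibitem[Burns et al.(2023)]{burns}
C. Burns et al. Weak-to-strong generalization: eliciting strong capabilities with weak supervision. arXiv:2312.09390, 2023.

\bibitem[Charikar et al.(2024)]{charikar}
M. Charikar, C. Pabbaraju and K. Shiragur. Quantifying the gain in weak-to-strong generalization. \emph{NeurIPS}, 2024.

\bibitem[Dom\'inguez and Lobato(2004)]{dl}
M. Dom\'inguez and I. Lobato. Consistent estimation of models defined by conditional moment restrictions. \emph{Econometrica} 72, 2004.

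\bibitem[Garg et al.(2020)]{garg}
S. Garg, Y. Wu, S. Balakrishnan and Z. Lipton. A unified view of label shift estimation. arXiv:2003.07554, 2020.

\bibitem[Jennrich(1969)]{jennrich}
R. Jennrich. Asymptotic properties of non-linear least squares estimators. \emph{Ann. Math. Statist.} 40, 1969.

\bibitem[Le Cam and Schwartz(1960)]{lecam}
L. Le Cam and L. Schwartz. A necessary and sufficient condition for the existence of consistent estimates. \emph{Ann. Math. Statist.} 31, 1960.

\bibitem[Nguyen et al.(2024)]{nguyen}
H. Nguyen, N. Ho and A. Rinaldo. On least square estimation in softmax gating mixture of experts. arXiv:2402.02952, 2024.

\bibitem[Saerens et al.(2002)]{saerens}
M. Saerens, P. Latinne and C. Decaestecker. Adjusting the outputs of a classifier to new a priori probabilities: a simple procedure. \emph{Neural Computation} 14, 2002.

\bibitem[Somerstep et al.(2024)]{som24}
S. Somerstep, F. Maia Polo, M. Banerjee, Y. Ritov, M. Yurochkin and Y. Sun. A transfer learning framework for weak to strong generalization. arXiv:2405.16236, 2024.

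\bibitem[Somerstep et al.(2025)]{som25}
S. Somerstep, Y. Ritov, M. Yurochkin, S. Maity and Y. Sun. Limitations of refinement methods for weak to strong generalization. \emph{COLM}, 2025. arXiv:2508.17018.

\bibitem[Tasche(2017)]{tasche}
D. Tasche. Fisher consistency for prior probability shift. arXiv:1701.05512, 2017.

\bibitem[Teicher(1967)]{teicher}
H. Teicher. Identifiability of mixtures of product measures. \emph{Ann. Math. Statist.} 38, 1967.

\bibitem[Wolfowitz(1957)]{wolf}
J. Wolfowitz. The minimum distance method. \emph{Ann. Math. Statist.} 28, 1957.

\bibitem[Wu and Sahai(2024)]{wu}
D. Wu and A. Sahai. Provable weak-to-strong generalization via benign overfitting. arXiv:2410.04638, 2024.

\bibitem[Xie et al.(2021)]{xie}
S. M. Xie, A. Raghunathan, P. Liang and T. Ma. An explanation of in-context learning as implicit Bayesian inference. arXiv:2111.02080, 2021.

\bibitem[Yakowitz and Spragins(1968)]{ys}
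S. Yakowitz and J. Spragins. On the identifiability of finite mixtures. \emph{Ann. Math. Statist.} 39, 1968.

\bibitem[Yang et al.(2024)]{yang}
Y. Yang, Y. Ma and P. Liu. Weak-to-strong reasoning. arXiv:2407.13647, 2024.

\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

Beyond basic measure theory, we use only the uniform law of large numbers \citep{jennrich}: if $C$ is a compact Euclidean set, $h(z,\zeta)$ is measurable in $z$ and continuous in $\zeta\in C$, and $\E\sup_C|h(Z,\cdot)|<\infty$, then $\sup_C|\hat\E h-\E h|\to0$ almost surely under i.i.d.\ sampling. Minimizers of continuous random functions on $C$ can be chosen measurably (same reference), and we choose them so.

\begin{proof}[Proof of Proposition \ref{prop:wt}]
The expected loss is $(1+\lambda)\|f-m-r\|^2$ plus a constant. The uniform law therefore gives $\|\hat f-m-r\|\to\dist(m+r,\cF)$ in probability. Both claims about $\|\hat f-m\|$ follow from the triangle inequality.

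Since $m\in\cF$, we have $\gamma\ge0$. Suppose that $\gamma=0$, so that $m$ is a point of $\cF$ nearest to $m+r$. Whenever the segment from $m$ to $\mu_t$ lies in $\cF$, differentiating the squared distance along it gives
\begin{equation}\label{eq:foc}
\langle r,\mu_t-m\rangle\le0 .
\end{equation}
This applies to each $t=\theta_k$, and the $\pi^q$-weighted average of these $K$ inner products is zero. If every $\pi_k^q$ is positive, they all vanish. Otherwise $m$ uses fewer than $K$ experts, so \eqref{eq:foc} holds for every $t\in\Theta$. As $m+r$ is a convex combination of the $\mu_{\theta_k}$ and $\mu_{b_k}$, averaging \eqref{eq:foc} then gives $\|r\|^2\le0$. In both cases $\Pi r=0$. This is \eqref{eq:cancel}, because $\Pi\epsilon_P=\epsilon_P$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:re}]
If $q_{\rm re}=q_\xi$, then condition 1 gives $R(x;\pi^p)=w^q(x)$ for almost every $x$ in the given set. The right side does not involve $\pi^p$, so it suffices to show that $R(x;\cdot)$ is injective.

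Let $\pi\ne\tilde\pi$ be source priors, and choose $k$ to maximize $c=\pi_k/\tilde\pi_k$. Then $\pi_j\le c\tilde\pi_j$ for all $j$, strictly for some $j$. Hence
\[
\frac{\pi_kL_k}{\sum_j\pi_jL_j}\ \ge\ \frac{c\,\tilde\pi_kL_k}{\sum_jc\,\tilde\pi_jL_j},
\]
strictly when all the $L_j$ are positive. Taking expectations gives $R_k(x;\pi)>R_k(x;\tilde\pi)$.

Finally, if $\pi_k^q=0$ and $L_k>0$ with positive probability, then $R_k(x;\pi)>0=w_k^q(x)$ for every source prior $\pi$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:id}]
Take two instances in $\Xi$ with the same observed laws, and let $T$ contain the finitely many expert parameters of both. For almost every $x$, their densities \eqref{eq:p} and \eqref{eq:weak} agree and the $\varphi(\cdot;x,t)$, $t\in T$, are linearly independent. Fix such an $x$.

The products $\varphi(y;x,s)\varphi(y';x,t)$, $s,t\in T$, are also linearly independent: apply independence in $y$ and then in $y'$. Since the source gates are positive, comparing coefficients in \eqref{eq:p} shows that both instances have the same set of pairs $\{(\theta_k,a_k)\}$. Comparing coefficients in \eqref{eq:weak} shows that they have the same measure $G=\sum_kw_k^q(x)\delta_{b_k}$.

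For an atom $b$ of $G$, let $\tau(b)$ be the first entry of the pair whose second entry is nearest to $b$. By Assumption \ref{ass:match} this pair is unique, and $\tau(b_k)=\theta_k$ in either instance. So both targets equal $\int\varphi(y;x,\tau(b))\,dG(b)$ at $x$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:both}]
The source law does not involve $\pi^q$. Take two concepts with different strong experts, and concentrate $\pi^q$ on one or the other. The two resulting targets differ, so one of them is not $q_\xi$.

The weak target law does not involve the $\theta_k$. Choose $k$ with $\pi_k^q>0$, and replace its strong expert by a different one. This changes \eqref{eq:target}, because $w_k^q>0$.

An estimator that has the same law under two instances cannot converge to two different targets.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cons}]
Pointwise convergence of probability densities implies $L^1$ convergence (Scheff\'e's lemma). So for each $x$, the laws \eqref{eq:p}--\eqref{eq:target} are continuous in the instance, in total variation. Thus each $h_i$ is continuous in $\zeta$, and $|h_i|\le1$. By dominated convergence, $d(q_\zeta,q_\xi)$ and
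\[
D(\zeta)=\sum_i2^{-i}\,|\E\,h_i(Z,\zeta)|=\sum_i2^{-i}\,\big|{\Pr}_\xi(B_i)-{\Pr}_\zeta(B_i)\big|
\]
are continuous in $\zeta$. If $D(\zeta)=0$, then the observed laws agree on generating algebras and so coincide. Identification then gives $q_\zeta=q_\xi$.

Fix $\ell_0$ with $\xi\in\Xi_{\ell_0}$. Each $h_i(Z,\xi)$ has mean zero and variance at most one, so $\E\hat D(\xi)\le n^{-1/2}$. By Markov's inequality, $\hat D(\xi)\le n^{-1/4}$ with probability tending to one. On that event, $\hat\xi\in\Xi_{\ell_0}$ and $\hat D(\hat\xi)\le n^{-1/4}$. The uniform law, applied to each term of the uniformly convergent series, gives $\sup_{\Xi_{\ell_0}}|\hat D-D|\to0$. Hence $D(\hat\xi)\to0$ in probability.

For $\varepsilon>0$, the function $D$ is positive on the compact set $\{\zeta\in\Xi_{\ell_0}:d(q_\zeta,q_\xi)\ge\varepsilon\}$, and so is bounded away from zero there. The probability that $\hat\xi$ lies in this set therefore tends to zero.
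\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\begin{proof}[Proof of Proposition \ref{prop:rate}]
Each distance $\|b_k-a_j\|$ is estimated within $2\delta<\kappa/2$, so nearest neighbours are preserved.

For the second claim, put $F_k(\pi,s)=\pi_ke^{s_k}/\sum_j\pi_je^{s_j}$. Then $w_k^q(x)=F_k(\pi^q,s)$ and $\hat w_k^q(x)=F_k(\hat\pi^q,\hat s)$, where
\[
s_j=\log\frac{g(x|\eta_j)}{g(x|\eta_1)},\qquad \hat s_j=\log\frac{g(x|\hat\eta_j)}{g(x|\eta_1)}.
\]
Uniformly in $x$, the vectors $s$ and $\hat s$ lie in a fixed cube and differ by $O(\delta)$. The function $F_k$ is smooth, hence Lipschitz, on the product of the simplex and this cube. Therefore
\[
\|\hat m-m\|\le\sum_k\Big(\|\hat w_k^q-w_k^q\|_\infty\,\|\mu_{\theta_k}\|+\|\mu_{\hat\theta_k}-\mu_{\theta_k}\|\Big)=O(\delta).\qedhere
\]
\end{proof}

\section{Why the two qualifications are needed}\label{app:ex}

All the instances below have two concepts, constant gates, $\pi^p\ne\pi^q$ and $a_k\ne b_k$, and they satisfy Assumption \ref{ass:match}.

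\begin{example}[the exceptional prior occurs]
Let $X$ be standard normal, let expert $t\in[-2,2]$ be $N(tx,1)$, and let $\theta=a=(1,-1)$.

For weak training, take $\lambda=1$, $b=(0.8,-1.2)$, $\pi^p=(0.6,0.4)$ and $\pi^q=(0.5,0.5)$. Then $\epsilon_P=0.2x=-\epsilon_{Q'}$, so $r=0$. By the last claim of Proposition \ref{prop:wt}, weak training is consistent.

For refinement, take $b=(1.2,-1.1)$, $\pi^p=(0.5,0.5)$, and one in-context example $(X_1,Y_1')$ independent of the query. The posterior probability of concept 1 is $S(2X_1Y_1')$, where $S$ is the logistic function. Put $c(u)=\E\,S(-2uX^2-2XW)$, with $W$ an independent standard normal. Then
\[
R_1=\pi_1^q\big(1-c(1.2)\big)+\pi_2^q\,c(1.1).
\]
So refinement is exact when $\pi^q$ is proportional to $(c(1.1),c(1.2))$. This $\pi^q$ differs from $\pi^p$, because $c$ is strictly decreasing.
\end{example}

\begin{example}[joint independence does not identify the target]\label{ex:joint}
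Let $X$ be uniform on $\{1,2\}$, and let expert $t=(t_1,t_2)$ be $N(t_x,1)$. Let $\Theta$ consist of the six points
\[
\theta_1=(0,0),\quad\theta_2=(1,0),\quad a_1=(2,2),\quad a_2=(2,6),\quad b_1=(3,3),\quad b_2=(3,7).
\]
The six densities are linearly independent as functions of $(x,y)$. Indeed, in a linear relation, $x=1$ forces the coefficients of $\theta_1$ and $\theta_2$ to vanish, and $x=2$ does the same for the other four.

Take $\pi^p=(\frac12,\frac12)$ and $\pi^q=(\frac23,\frac13)$, and exchange $\theta_1$ with $\theta_2$. The weak target law is unaffected. So is the source law: at $x=1$ the two concepts have equal weights and the same weak source expert, and at $x=2$ they have the same strong expert. But the target at $x=1$ changes. No estimator is consistent at both instances.
\end{example}

\end{document}
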